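# A Short Convergence Proof for Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Hard thresholding algorithms seek a sparse approximation by alternating a gradient step with the removal of small coefficients. The main result of Blumensath and Davies is that, for a dictionary of norm less than one, the iterates converge to a local minimum. It has two forms, one for the $L_0$ regularised problem and one for the $M$-sparse problem. Existing proofs either wait for the support to settle and then analyse a second, linear iteration, or start from an accumulation point. We prove both forms with one elementary argument that does neither. Comparing each update with a gradient step on the current support gives a single inequality, from which descent, convergence, a linear rate and local minimality all follow. The atoms may be linearly dependent and infinite in number.

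*Math Subject Classifications.* 65K10, 41A45, 90C26.

*Keywords and Phrases.* Sparse approximation, hard thresholding, local minima, linear convergence.

## 1. Introduction

Many tasks in signal processing and statistics call for describing a signal $x$ by a few atoms from a dictionary $\{\phi_i\}_{i\in I}$:

$$x\approx\Phi y=\sum_i y_i\phi_i .$$

Here $x$ lies in a real or complex Hilbert space $X$, the coefficient vector $y$ lies in $\ell^2(I)$, and $\Phi:\ell^2(I)\to X$ is a bounded operator with adjoint $\Phi^H$. Throughout we assume

$$c:=1-\|\Phi\|^2>0 .$$

This is the hypothesis of Blumensath and Davies [1], who also express it by requiring the spectrum of $\mathbf I-\Phi^H\Phi$ to lie in $(0,1]$.

### 1.1 A Property of Every Dictionary

For a finite set $\Gamma\subseteq I$, let $P_\Gamma$ set the coefficients outside $\Gamma$ to zero. Let $Q_\Gamma$ be the orthogonal projection of $X$ onto $V_\Gamma=\operatorname{span}\{\phi_i:i\in\Gamma\}$.

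The map $P_\Gamma\Phi^H$ lists the inner products of a vector with these atoms. It vanishes on $V_\Gamma^\perp$ and is injective on the finite dimensional space $V_\Gamma$. Hence there is a constant $\beta_\Gamma\in(0,1)$ with

$$\|P_\Gamma\Phi^Hv\|^2\ge\beta_\Gamma\|Q_\Gamma v\|^2\qquad\text{for all }v\in X. \tag{1.1}$$

This does not require the atoms to be linearly independent.

### 1.2 Problem Formulation

Both problems of [1] ask for a minimum of

$$C(y)=\|x-\Phi y\|^2+p(y),$$

where the penalty $p(y)=p(\operatorname{supp}y)$ depends only on the support. Both algorithms have the form

$$y^{n+1}=H\big(y^n+\Phi^H(x-\Phi y^n)\big). \tag{1.2}$$

- In the *$L_0$ regularised problem*, $p(\Gamma)=\lambda|\Gamma|$ with $\lambda>0$. The map $H$ keeps the entries of modulus greater than $\sqrt\lambda$ and sets the others to zero.
- In the *$M$-sparse problem*, $p(\Gamma)=0$ if $|\Gamma|\le M$ and $p(\Gamma)=\infty$ otherwise. The map $H$ keeps $M$ entries of largest modulus. Ties may be broken arbitrarily at each step.

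Theorems 3 and 4 of [1] state that (1.2) converges to a local minimum of $C$ in the two cases. The argument there uses a surrogate cost to show that the steps tend to zero, and deduces that the support is eventually constant. It then quotes the convergence theorem for the Landweber iteration [2], and finishes with a perturbation analysis of the fixed points. Lu [3, Theorems 2.2 and 3.3] takes the same route for the regularised problem with a convex loss in finite dimensions. He proves the required convergence on a fixed support by Fejér monotonicity and compactness.

For the $M$-sparse problem, later proofs work with accumulation points. Beck and Eldar [4, Theorem 3.2] obtain convergence when every $M$ atoms are linearly independent. The Kurdyka–Łojasiewicz theory of Attouch, Bolte and Svaiter [5] covers both algorithms in finite dimensions, provided the iterates are bounded. Li and Pong [6] obtain the exponent needed for a linear rate by writing the cost as a minimum of finitely many pieces. The closest result to ours is that of Alcantara and Lee [7, Theorem 3.2]. They use a gradient inequality on each support near an accumulation point, whose existence they assume.

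The ingredients used below also have a history. Deriving geometric decay from a bound such as (1.1) is Polyak's argument [8]; see also [9]. Combining an error bound with a discrete set of stationary values goes back to Luo and Tseng [10]. Descent estimates for hard thresholding in terms of restricted gradients appear in [11] and [12]. The contribution here is an arrangement of these ideas in which one inequality, valid at every iterate, proves the whole theorem.

### 1.3 Paper Overview

Section 2 contains the complete argument and proves Theorem 3 of [1] in arbitrary Hilbert spaces. It has three steps.

- One comparison gives a strengthened descent inequality.
- Applied at a fixed point, the inequality gives local minimality.
- Applied along the iteration, it gives geometrically decaying steps.

Section 3 applies the same proof to Theorem 4 of [1], under that paper's standing assumption that $x$ has finite length. The appendices concern only the $M$-sparse problem with infinitely many atoms. No result from the works cited above is used in a proof.

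## 2. The $L_0$ regularised problem

### 2.1 Digest: One Inequality

The usual descent estimate says that the update does at least as well as staying put. But it also does at least as well as a gradient step on the current support. By (1.1), such a step removes a fixed fraction of the gap between the current cost and the least squares cost of that support.

If a support recurs infinitely often, its least squares cost is at most the limiting cost of the iteration. The costs therefore converge geometrically, whether or not the support keeps changing, and the iterates follow.

Subsections 2.2 and 2.3 hold for both penalties.

### 2.2 Optimisation Transfer with a Better Competitor

Given $y$, put $g=\Phi^H(x-\Phi y)$. Call $y'$ a *successor* of $y$ if

$$\|y'-y-g\|^2+p(y')\le\|u-y-g\|^2+p(u)\qquad\text{for all }u. \tag{2.1}$$

Both algorithms produce successors. Indeed, discarding entry $i$ of $y+g$ costs $|y_i+g_i|^2$, while keeping it costs $\lambda$ in the first problem and one of $M$ places in the second.

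For finite $\Gamma$, define $C_\Gamma=\|x-Q_\Gamma x\|^2+p(\Gamma)$. If $\operatorname{supp}y\subseteq\Gamma$ and $p(y)=p(\Gamma)<\infty$, then Pythagoras' theorem gives

$$C(y)-C_\Gamma=\|Q_\Gamma(x-\Phi y)\|^2\ge0. \tag{2.2}$$

**Lemma 1.** *Let $y'$ be a successor of $y$. If $\operatorname{supp}y\subseteq\Gamma$ and $p(y)=p(\Gamma)<\infty$, then*

$$C(y)-C(y')\ \ge\ c\,\|y'-y\|^2+\beta_\Gamma\,\big(C(y)-C_\Gamma\big). \tag{2.3}$$

*Proof.* Put $d=y'-y$ and take $u=y+P_\Gamma g$ in (2.1). Since $p(u)\le p(\Gamma)=p(y)$, we get

$$\|d-g\|^2+p(y')\le\|g\|^2-\|P_\Gamma g\|^2+p(y).$$

Expanding the squares gives

$$\begin{aligned}C(y)-C(y')&=2\operatorname{Re}\langle g,d\rangle-\|\Phi d\|^2+p(y)-p(y')\\&\ge\|d\|^2-\|\Phi d\|^2+\|P_\Gamma g\|^2 .\end{aligned}$$

Here $\|d\|^2-\|\Phi d\|^2\ge c\|d\|^2$, and $\|P_\Gamma g\|^2\ge\beta_\Gamma(C(y)-C_\Gamma)$ by (1.1) and (2.2). □

### 2.3 The Fixed Points

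**Lemma 2.** *A vector $y$ of finite cost that is its own successor is a local minimum of $C$.*

*Proof.* The support of $y$ is finite, so every $u$ near $y$ has $\operatorname{supp}u\supseteq\operatorname{supp}y$ and hence $p(u)\ge p(y)$. If $p(u)>p(y)$, the penalty jumps by at least $\lambda$, or to infinity. For $u$ near $y$ this outweighs the change in the continuous term $\|x-\Phi u\|^2$. If $p(u)=p(y)$, then Lemma 1 with $y'=y$ and $\Gamma=\operatorname{supp}u$ gives $C(y)\le C_\Gamma\le C(u)$. □

### 2.4 Convergence

**Theorem 1** ([1, Theorem 3]). *For the $L_0$ regularised problem, if $C(y^0)<\infty$, then the sequence (1.2) converges in norm to a local minimum of $C$.*

*Proof.* Let $\Gamma_n=\operatorname{supp}y^n$. By Lemma 1, the costs $C(y^n)$ decrease to a limit $C_\infty\ge0$. In particular, each $\Gamma_n$ is finite. Put $\varepsilon_n=C(y^n)-C_\infty$.

*(a) Only finitely many supports occur.* For a finite dictionary there is nothing to prove. In general, an index enters the support with a coefficient of modulus greater than $\sqrt\lambda$. By (2.3), such a step lowers the cost by at least $c\lambda$, so there are only finitely many such steps.

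*(b) The iterates converge.* Let $\beta=\min_n\beta_{\Gamma_n}>0$. By (a), from some $n_0$ on, each $\Gamma_n$ is a support that occurs infinitely often. Then (2.2) gives $C_{\Gamma_n}\le C(y^m)$ for arbitrarily large $m$, so $C_{\Gamma_n}\le C_\infty$. Lemma 1 now yields

$$\varepsilon_{n+1}+c\,\|y^{n+1}-y^n\|^2\le(1-\beta)\,\varepsilon_n\qquad(n\ge n_0). \tag{2.4}$$

Thus $\varepsilon_n$ decays geometrically, and so does $\|y^{n+1}-y^n\|$. Hence $y^n$ converges in norm to some $y^\star$.

*(c) The limit is a local minimum.* By (a), $y^\star$ has finite support, so $p(y^\star)\le p(y^{n+1})$ for large $n$. Letting $n\to\infty$ in (2.1), with $y=y^n$ and $y'=y^{n+1}$, shows that $y^\star$ is its own successor. Lemma 2 applies. □

### 2.5 Speed of Convergence

The rate needs no further argument. With $\rho=\sqrt{1-\beta}$, summing the step bounds from (2.4) gives

$$\|y^n-y^\star\|\le\sqrt{\frac{\varepsilon_{n_0}}{c}}\;\frac{\rho^{\,n-n_0}}{1-\rho}\qquad(n\ge n_0). \tag{2.5}$$

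## 3. The $M$-sparse problem

### 3.1 Digest: the Same Proof

The threshold $\sqrt\lambda$ entered the proof of Theorem 1 only in step (a). For a finite dictionary that step is automatic, so the $M$-sparse theorem has already been proved in that case.

This is where it helps most that the support need not settle. The proof in [1, Appendix F] makes it settle by using a uniform positive lower bound on the adaptive threshold, and such a bound need not exist. For example, take $\Phi=\frac12\mathbf I$ on $\mathbb R^3$, $x=(1,0,0)$, $M=2$ and $y^0=(2,1,0)$. Then $y^n=(2,(3/4)^n,0)$, and the threshold tends to zero.

### 3.2 Convergence

For infinite dictionaries, step (a) is replaced by the following fact, which is proved in Appendix A.

**Lemma 3.** *If $\dim X<\infty$ and $y^0$ has at most $M$ non-zero entries, then the $M$-sparse iteration visits only finitely many supports.*

**Theorem 2** ([1, Theorem 4]). *Suppose that $\dim X<\infty$ or that $I$ is finite. For every $y^0\in\ell^2(I)$, the $M$-sparse iteration converges in norm to a local minimum of $\|x-\Phi y\|^2$ on the set of vectors with at most $M$ non-zero entries. The bound (2.5) holds.*

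*Proof.* The vector $y^1$ is feasible, so we may assume $C(y^0)<\infty$. Only finitely many supports occur, either because $I$ is finite or by Lemma 3. The rest of the proof of Theorem 1 applies word for word. □

The signal is assumed to have finite length in [1], and Appendix F of that paper uses its dimension. Unlike Theorem 1, Theorem 2 cannot be freed from every finiteness assumption.

**Proposition 1.** *There are $x\in\ell^2(\mathbb N)$ and $\Phi:\ell^2(\mathbb N)\to\ell^2(\mathbb N)$ with $\|\Phi\|<1$ such that, for every $M\ge2$, the $M$-sparse problem has no local minimum.*

The example is given in Appendix B.

## 4. Conclusion

Both convergence theorems follow from inequality (2.3), whose proof differs from the usual descent estimate by testing $y+P_\Gamma g$ instead of $y$.

For the regularised problem, the earlier proofs are also brief once convergence on a fixed support is granted. The saving here is that this second convergence theorem is neither quoted nor proved separately, and that local minimality and the rate come from the same inequality. The observation from [1] that a change of support forces a long step is needed only for infinite dictionaries.

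For the $M$-sparse problem the saving is greater. The proof needs no lower bound on the threshold, no independence of the atoms, no accumulation point and no Kurdyka–Łojasiewicz theory. Boundedness of the iterates comes out as a consequence.

## A. Proof of Lemma 3

Let $e_1,\dots,e_N$ be an orthonormal basis of $X$. Then

$$\sum_j\|\phi_j\|^2=\sum_{l=1}^N\|\Phi^He_l\|^2<\infty,$$

so only finitely many atoms exceed any given positive length.

Choose disjoint finite sets $B_1,\dots,B_{2M}\subseteq I$ in turn, so that $(\phi_i)_{i\in B_k}$ is a basis of

$$\operatorname{span}\{\phi_i:i\notin B_1\cup\dots\cup B_{k-1}\}.$$

Some of these sets may be empty. An atom $\phi_j$ whose index lies in none of them has, for each $k$, an expansion $\phi_j=\sum_{i\in B_k}a_i\phi_i$. Coordinates in a fixed finite basis are continuous, so $\sum_i|a_i|\le\frac12$ in all $2M$ expansions once $\|\phi_j\|$ is small enough. Hence there is a finite set $F$ such that every $g=\Phi^Hv$ satisfies

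$$|g_j|\le\tfrac12\max_{i\in B_k}|g_i|\qquad(j\notin F,\ 1\le k\le2M), \tag{A.1}$$

where an empty maximum is zero.

Suppose that some $j\notin F$ enters the support at step $n$, and put $g=\Phi^H(x-\Phi y^n)$. Then $y^n_j=0$ and $y^{n+1}_j=g_j\ne0$. At least $M$ of the sets $B_k$ are disjoint from $\operatorname{supp}y^n$. By (A.1), each of them contains an index $i$ with

$$|y^n_i+g_i|=|g_i|>|g_j|=|y^n_j+g_j| .$$

So $H$ cannot keep entry $j$, a contradiction. Every support therefore lies in the finite set $F\cup\operatorname{supp}y^0$. □

## B. Proof of Proposition 1

Take a unit vector $x$ with no zero entry. Let $x^{(k)}=(x_1,\dots,x_k,0,\dots)$, with $x^{(0)}=0$, and set $\phi_k=2^{-k}x^{(k)}$ for $k\ge1$. These atoms are linearly independent, and $\|\Phi\|^2\le\sum_{k\ge1}4^{-k}=\frac13$.

Suppose that $y$ is a local minimum with support $\Gamma$. Let $k=\max\Gamma$, or $k=0$ if $\Gamma$ is empty. The coefficients in $\Gamma$ can be varied freely, so $\Phi y=Q_\Gamma x$. This projection equals $x^{(k)}$, because $x^{(k)}\in V_\Gamma$ and $x-x^{(k)}\perp V_\Gamma$. Linear independence then gives $\Gamma\subseteq\{k\}$.

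As $M\ge2$, coefficient $k+1$ can also be varied, which forces $\langle x-\Phi y,\phi_{k+1}\rangle=0$. But this inner product equals $2^{-k-1}|x_{k+1}|^2\ne0$. □
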